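# The Depth of Spurious Minimizers in Lifted Simulation-Error Minimization: Horizon-Uniform Barriers and Global Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifting the trajectory with a penalized per-step correction makes it easy to fit a nonlinear state-space model to a record of length $N$. The loss that selects the physical parameter, however, can have spurious local minimizers. We ask how deep they are. For every smooth model with states and parameters in fixed boxes, and every bounded record, the barriers of the penalized loss agree with those of a function of the $n_\theta$ parameters alone, up to a constant independent of $N$. Above that constant scale, the number of wells deeper than $h$ is $O(1+(N/h)^{n_\theta/2})$, and this order is attained. Below it, there can be $2^{N-1}$ wells. Wells of depth proportional to $N$ are thus bounded in number, whereas single shooting has exponentially many on a general class of chaotic scalar systems. The shallow wells can be crossed: noisy gradient descent from uninformed starts minimizes the penalized loss to any accuracy per sample with a number of gradient evaluations independent of $N$. Under identifiability on finite windows, it recovers the parameter with a horizon-uniform error bound that requires no stability.

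## 1 Introduction

A dynamical model used for prediction or control must stay close to the data when it runs on its own, which makes the simulation error a natural identification criterion. Long records should make this criterion more informative. They also make it harder to minimize: for noncontractive models its smoothness can deteriorate exponentially with the horizon, and local minima multiply [2].

A common response is to treat the states as unknowns, as in multiple shooting [3] and weak-constraint data assimilation [4]. Donati and Lagoa [1] add a free correction at every step and prove that the resulting fit loss satisfies a Polyak–Łojasiewicz (PL) inequality with a horizon-independent constant. The parameter is identified only when the correction is penalized. They show that the penalized loss can have spurious local minimizers [1, Prop. 4], and their convergence guarantee for selection is local. Yet their estimator succeeds from almost all random starts on chaotic records where single shooting fails. The basins of similar costs have been explored numerically [5], [6], while classical and recent results that exclude spurious minimizers rely on linear model structure [7]–[9].

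When spurious minimizers cannot be excluded, their *depth* matters, that is, the climb needed to reach a lower value. Depth governs simulated annealing [10], and for smooth functions in a fixed dimension the number of deep wells is controlled by norms of derivatives [11]. Such bounds are not uniform for a lifted loss, whose dimension grows with the record. Spin systems offer other tools. Canonical paths [12] bound relaxation times through the cut-width of the interaction graph [13], and one-dimensional chains satisfy logarithmic Sobolev inequalities uniformly in their length [14], [15]. These do not apply directly either, because the parameter interacts with every state.

This paper determines the worst-case depth and number of the wells of the loss of [1],

$$
L_\gamma=\sum_{k=1}^N\Big(\|z_k-f(z_{k-1},\theta)-d_k\|^2+\|y_k-g(z_k)\|^2+\gamma\|d_k\|^2\Big).\tag{1}
$$

Let $V(\theta)$ be its minimum over the states and corrections. We prove that these variables, although their number grows with $N$, add at most a constant to any barrier of $V$. A one-sided curvature bound on $V$ then gives a count of the wells at each depth. For affine outputs, the count is sharp simultaneously in the horizon, the depth and the weight. No assumption on stability, observability, realizability or output rank is involved.

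The shallow wells remain, and they can trap gradient flow. We show that a horizon-independent amount of noise suffices to cross them, which gives a global guarantee for selection. The constants are conservative, so the results describe scaling with $N$ rather than practical running times. We know of no earlier horizon-uniform bound on the depth or the number of wells of an identification loss for general nonlinear models.

**Outline.** Section 2 defines wells, counts them for single shooting, and poses two questions. Section 3 sets up the lifted problem. Section 4 bounds its barriers and wells, and Section 5 shows that the bounds are sharp. Section 6 treats global selection and recovery, and Section 7 concludes.

**Notation.** $\|\cdot\|$ denotes the Euclidean or spectral norm. A box is a product of nondegenerate compact intervals. $f^{[k]}(\cdot,\theta)$ is the $k$-th iterate of $f(\cdot,\theta)$, and $\mathrm{KL}$ is relative entropy. Appendix A lists the main symbols.

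## 2 Wells of the simulation error

Consider the model

$$
x_{k+1}=f(x_k,\theta),\qquad y_k=g(x_k),\tag{2}
$$

with $f$ and $g$ continuous, and fix boxes $\Theta\subset\mathbb R^{n_\theta}$ and $\mathcal X\subset\mathbb R^{n_x}$. Given a record $y_1,\dots,y_N$, single shooting minimizes

$$
L_{\rm sim}(\theta,x_0):=\sum_{k=1}^N\big\|y_k-g(f^{[k]}(x_0,\theta))\big\|^2
$$

over $\Theta\times\mathcal X$. We use a count of local minimizers that takes their depth into account.

**Definition 1 (Pass height and wells).** Let $L$ be continuous on a path-connected set. The *pass height* $H_L(w,w')$ is the infimum, over continuous paths from $w$ to $w'$, of the maximum of $L$ along the path. For $h>0$, the two points are *$h$-separated* if

$$
H_L(w,w')>\max\{L(w),L(w')\}+h .
$$

The *number of wells deeper than $h$*, denoted $\mathsf n(L,h)$, is the supremum of the cardinalities of sets of pairwise $h$-separated points.

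For a Morse function with distinct critical values, this counts the global minimizer and the local minimizers of depth greater than $h$ in the sense of [10]. Since the losses considered here are sums of $N$ terms, the wells that remain visible in the average loss are those of depth proportional to $N$.

Chaos produces many such wells. A map of an interval into itself is *locally eventually onto* if every nondegenerate subinterval is mapped onto the whole interval by some iterate. The logistic map $4x(1-x)$ on $[0,1]$ is an example.

**Proposition 1 (Deep wells of single shooting).** *Let $n_x=1$, let $g$ be nonconstant on $\mathcal X$, and let $f(\cdot,\theta^\star):\mathcal X\to\mathcal X$ be locally eventually onto. There are $c>0$, $N_0$ and a neighborhood of $\theta^\star$ such that*

$$
\mathsf n(L_{\rm sim},cN)\ge e^{cN}
$$

*for every box $\Theta\ni\theta^\star$ in that neighborhood, every $N\ge N_0$, and every noiseless record generated by $\theta^\star$ from some $x_0^\star\in\mathcal X$.*

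*Proof.* See Appendix B.1. ∎

Here the bottoms of the wells can all be sought near the true parameter, so a good parameter guess does not remove the difficulty. This raises two questions about the lifted loss.

- **(Q1)** How many wells of a given depth can $L_\gamma$ have as the horizon grows?
- **(Q2)** Can a gradient method get past them, from uninformed starts, in a number of steps independent of the horizon?

## 3 Problem formulation

We include $z_0=x_0$ in $z=(z_0,\dots,z_N)$ and consider (1), with $\gamma>0$, on

$$
\mathcal W:=\Theta\times\mathcal X^{N+1}\times\mathbb R^{Nn_x},\qquad w=(\theta,z,d).
$$

The box $\mathcal X$ need not be invariant under $f$. Enlarging the domain can only lower pass heights, so our upper bounds also apply to points of $\mathcal W$ that are separated for the unconstrained loss.

**Assumption 1 (Smoothness and boundedness).** The maps $f$ and $g$ are twice continuously differentiable, and $\|y_k\|\le\bar y$ for all $k$. None of $f,g,\Theta,\mathcal X,\bar y$ depends on $N$.

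Let $u_k:=z_k-f(z_{k-1},\theta)$ and $\lambda:=\gamma/(1+\gamma)\in(0,1)$. Completing the square in $d$ gives

$$
L_\gamma(w)=F(\theta,z)+(1+\gamma)\Big\|d-\frac{u}{1+\gamma}\Big\|^2,\qquad
F(\theta,z):=\sum_{k=1}^N\Big(\|y_k-g(z_k)\|^2+\lambda\|u_k\|^2\Big).\tag{3}
$$

We call the two summands of index $k$ the *output term* and the *dynamic term*. Moving $d$ along a segment to $u/(1+\gamma)$ does not increase $L_\gamma$, and $d$ can then be kept optimal along any path. It therefore suffices to construct paths for $F$.

The *profile* and the *excess* are the continuous functions

$$
V(\theta):=\min_{z\in\mathcal X^{N+1}}F(\theta,z),\qquad \Delta(\theta,z):=F(\theta,z)-V(\theta).\tag{4}
$$

A numerical slice of such a profile is shown in [1, Fig. 2(b)]. With maxima taken over $x,x'\in\mathcal X$ and $\theta\in\Theta$, set

$$
R:=\max\|x'-f(x,\theta)\|,\qquad \ell:=\max\big\|\nabla_\theta^2\,\|x'-f(x,\theta)\|^2\big\|,\qquad D:=\operatorname{diam}\Theta .\tag{5}
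$$

The *barrier constant* is

$$
B:=4\lambda R^2+b,\qquad 
b:=\begin{cases}0,& g\text{ affine},\\ (\bar y+\max_{\mathcal X}\|g\|)^2,&\text{otherwise}.\end{cases}\tag{6}
$$

All these constants involve a single step of the model.

## 4 Optimization geometry

This section answers (Q1). We first bound the barriers at a fixed parameter, then let the parameter move, and finally count the wells.

### 4.1 An exchange lemma for trajectories

The segment between two trajectories can violate the dynamics at all $N$ steps at once. Changing one state at a time confines the violation. For $z,z'\in\mathcal X^{N+1}$, let

$$
\zeta^k:=(z'_0,\dots,z'_{k-1},z_k,\dots,z_N),\qquad k=0,\dots,N+1 .
$$

The *sweep* $\Sigma_t(z,z')$, $t\in[0,1]$, is the polygonal path from $z$ to $z'$ that passes through $\zeta^k$ at $t=k/(N+1)$. It is continuous in $(t,z,z')$. The next lemma adapts the complementary-configuration argument for canonical paths [12], [13, Prop. 1.1].

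**Lemma 1 (Cost of a sweep).** *Under Assumption 1, for all $\theta,z,z'$ and $t$,*

$$
\Delta\big(\theta,\Sigma_t(z,z')\big)\le\Delta(\theta,z)+\Delta(\theta,z')+B .
$$

*Proof.* Omit $\theta$, and define $\bar\zeta^k$ like $\zeta^k$ with $z$ and $z'$ exchanged. The sums $F(\zeta^k)+F(\bar\zeta^k)$ and $F(z)+F(z')$ have the same terms, except for the two dynamic terms of index $k$. Every dynamic term lies in $[0,\lambda R^2]$, and $F(\bar\zeta^k)\ge V$. Hence

$$
F(\zeta^k)\le F(z)+F(z')-V+2\lambda R^2 .
$$

Between $\zeta^k$ and $\zeta^{k+1}$ only the state of index $k$ moves. It enters at most two dynamic terms and one output term. The output term exceeds the larger of its two endpoint values by at most $b$, since it is convex if $g$ is affine and bounded by $b$ otherwise. Comparing with that endpoint costs at most a further $2\lambda R^2+b$. ∎

### 4.2 Reduction to the profile

An optimal trajectory can jump as $\theta$ varies, so a path for $V$ need not lift continuously. Sweeps bridge the jumps. Each sweep ends at an optimal trajectory, so their costs do not accumulate.

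**Theorem 1 (Horizon-uniform barriers).** *Under Assumption 1, for all $N$ and $\gamma>0$, and all $w,w'\in\mathcal W$ with parameters $\theta,\theta'$,*

$$
H_V(\theta,\theta')\le H_{L_\gamma}(w,w')\le\max\big\{L_\gamma(w),\,L_\gamma(w'),\,H_V(\theta,\theta')\big\}+B.\tag{7}
$$

*Consequently, for every $h>0$,*

$$
\mathsf n(L_\gamma,h+B)\le\mathsf n(V,h)\le\mathsf n(L_\gamma,h).\tag{8}
$$

*Proof.* See Appendix B.2. ∎

If $V$ has path-connected sublevel sets, then no spurious minimizer of $L_\gamma$ is deeper than $B$, however large its loss. More generally, a plot of the profile represents the full landscape to within $B$. The reduction extends from pairs of points to the whole domain, and hence to loops and higher-dimensional cycles in the sublevel sets.

**Proposition 2 (Deformation onto the parameter space).** *Under Assumption 1, for every $\varepsilon>0$ there is a homotopy $\Psi_t:\mathcal W\to\mathcal W$, $t\in[0,1]$, that preserves $\theta$, such that $\Psi_0$ is the identity, $\Psi_1(w)$ depends only on $\theta$, and*

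$$
L_\gamma(\Psi_t(w))\le L_\gamma(w)+(n_\theta+1)B+\varepsilon\qquad\text{for all }w,t .
$$

*Proof.* See Appendix B.3. ∎

### 4.3 The number of deep wells

The profile need not be differentiable. It is, however, a minimum of functions with curvature at most $\lambda\ell N$, which limits how fast it can rise from a local minimizer.

**Theorem 2 (Number of wells at each depth).** *Under Assumption 1, for all $N$, $\gamma>0$ and $h>0$,*

$$
\mathsf n(L_\gamma,h+B)\le\Bigg(3+D\sqrt{\frac{\lambda\ell N}{2h}}\Bigg)^{n_\theta}.\tag{9}
$$

*In particular, for every $\varepsilon>0$ and $N\ge 2B/(\varepsilon\lambda)$,*

$$
\mathsf n(L_\gamma,\varepsilon\lambda N)\le\big(3+D\sqrt{\ell/\varepsilon}\big)^{n_\theta}.\tag{10}
$$

*Proof.* See Appendix B.4. ∎

The exponent involves only the parameter dimension, and (10) does not depend on the horizon. On the smooth systems of Proposition 1, lifting thus reduces the number of wells of depth proportional to $N$ from exponential to bounded.

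**Remark 1 (Small weights and the selector).** For affine $g$, one has $B=4\lambda R^2$. The bounds are then uniform in $\gamma$ when depth is measured in units of $\lambda$, so they do not weaken along the homotopy of [1]. They also hold at its limit, the minimization of $\|d\|^2$ over the exact fits. There, $z_k$ ranges over the convex set $\{x\in\mathcal X:g(x)=y_k\}$ for $k\ge1$. If these sets are nonempty, the same proofs apply with $\lambda$ replaced by $1$.

## 5 The bounds cannot be improved

We show sharpness with noiseless records and outputs that measure state coordinates. First, the offset $B$ in (9) is necessary. Lifting can create exponentially many shallow wells where single shooting has no spurious minimizer.

**Proposition 3 (Exponentially many shallow wells).** *Consider the model*

$$
v_{k+1}=\theta,\qquad p_{k+1}=4(v_k^2-1),\qquad y_k=p_k,
$$

*with $\Theta=[\frac12,\frac32]$, $\mathcal X=[-2,2]^2$, and the record $y=0$ generated by $\theta^\star=v_0^\star=1$. For all $N\ge2$ and $\gamma>0$, every local minimizer of $L_{\rm sim}$ is global, whereas $\mathsf n(L_\gamma,\lambda)\ge2^{N-1}$.*

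*Proof.* The first claim follows from $L_{\rm sim}=16(v_0^2-1)^2+16(N-1)(\theta^2-1)^2$.

For $1\le k<N$, the pair $(v_k,p_{k+1})$ enters $F$ only through

$$
\phi(v,p)=p^2+\lambda\big(p-4(v^2-1)\big)^2+\lambda(v-\theta)^2 .
$$

One has $\phi(0,p)\ge16\lambda/(1+\lambda)\ge8\lambda$ and $\phi(\pm1,0)\le25\lambda/4$.

For $\sigma\in\{\pm1\}^{N-1}$, let $w^\sigma$ minimize $L_\gamma$ on $\mathcal W_\sigma:=\{w:\sigma_kv_k\ge0,\ 1\le k<N\}$. At a point of $\mathcal W_\sigma$ where one of these $v_k$ vanishes, replacing $(v_k,p_{k+1})$ by $(\sigma_k,0)$ lowers $F$ by at least $7\lambda/4$. Such a point therefore has loss at least $L_\gamma(w^\sigma)+7\lambda/4$. For $\sigma\ne\sigma'$, a path from $w^\sigma$ to $w^{\sigma'}$ contains such a point of $\mathcal W_\sigma$ and one of $\mathcal W_{\sigma'}$. Hence the $w^\sigma$ are pairwise $\lambda$-separated. ∎

Second, a single model attains the order in (9). The mechanism is aliasing: an oscillator observed every $m$ steps leaves about $m$ candidate frequencies, separated by barriers of order $\lambda N/m^2$.

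**Theorem 3 (Sharpness of the count).** *For every $n_\theta\ge1$ there is a smooth model (2), with fixed $\Theta,\mathcal X,\bar y$ and with $g$ a coordinate projection, that has the following property. For all $N\ge2$, $\gamma>0$ and $h\ge\lambda n_\theta$, there is a noiseless record that determines $\theta^\star$ uniquely and for which*

$$
\mathsf n(L_\gamma,h)\ge\Bigg(\frac1{214}\sqrt{\frac{\lambda N}{h}}\Bigg)^{n_\theta}.
$$

*Proof.* See Appendix B.5. ∎

This completes the answer to (Q1). For affine outputs, the worst-case number of wells is exponential at depth $\lambda$. Throughout the range $2B\le h\le\lambda N$, where $B$ is a constant multiple of $\lambda$, it has exact order $(\lambda N/h)^{n_\theta/2}$.

## 6 Global selection

A low path need not be easy to find in a space of growing dimension. This section shows that noisy gradient steps do get past the wells created by the states, and then deals with those of the profile.

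### 6.1 Noisy gradient descent on the states

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{n_x}$. Let $\Pi:\mathbb R^{n_x}\to\mathcal X$ apply the normal distribution function to each coordinate and rescale, so that it maps $\mu$ to the uniform law on $\mathcal X$. For fixed $\theta$, set $G(\xi):=F(\theta,\Pi(\xi_0),\dots,\Pi(\xi_N))$ and iterate

$$
\xi^{t+1}=\xi^t-\eta\big(\beta\nabla G(\xi^t)+\xi^t\big)+\sqrt{2\eta}\,\omega^t,\tag{11}
$$

where $\xi^0,\omega^0,\omega^1,\dots$ are independent standard Gaussian vectors. This is the Langevin algorithm with step $\eta$ and inverse temperature $\beta$, started from states that are uniform in the box.

For this iteration, the role of the PL inequality is played by the *logarithmic Sobolev inequality* (LSI) [16]. A probability measure $\nu$ satisfies it with constant $\alpha$ if, for smooth $\varphi>0$,

$$
\operatorname{Ent}_\nu\varphi:=\mathbb E_\nu\Big[\varphi\log\frac{\varphi}{\mathbb E_\nu\varphi}\Big]\le\frac1{2\alpha}\,\mathbb E_\nu\frac{\|\nabla\varphi\|^2}{\varphi}.
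$$

Uniformity of $\alpha$ for one-dimensional spin systems is a known phenomenon [14], [15]. We need a version for general interactions that vary with the sample, and include a proof with an explicit constant.

**Lemma 2 (LSI for a chain).** *Let $U_1,\dots,U_N$ be $C^1$, with $0\le U_k\le A$ and $\|\nabla U_k\|\le A$ for some $A>0$, and set $K:=e^{2A}$. Then*

$$
\nu\propto\exp\Big(-\sum_{k=1}^NU_k(\xi_{k-1},\xi_k)\Big)\,\mu^{\otimes(N+1)}
$$

*satisfies the LSI with $\alpha=K^{-2}(1+8AK^7)^{-2}$.*

*Proof.* See Appendix B.6. ∎

**Theorem 4 (Horizon-uniform global descent).** *Under Assumption 1, for every $\varepsilon>0$ there are $\beta$, $\eta$ and $t_0$, depending only on $\varepsilon,f,g,\Theta,\mathcal X,\bar y$, such that*

$$
\mathbb E\,G(\xi^t)\le V(\theta)+\varepsilon N
$$

*for all $t\ge t_0$, all $N$, all $\gamma>0$, all $\theta\in\Theta$ and all records.*

*Proof.* See Appendix B.7. ∎

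Each summand of $F$ is Lipschitz in $\theta$ with a uniform constant $A_\theta>0$, so $V$ is $A_\theta N$-Lipschitz. A net of parameters whose size does not depend on $N$ therefore suffices.

> **Algorithm 1 (Global selection).**
> 1. Choose a finite $(\varepsilon/A_\theta)$-net of $\Theta$.
> 2. For each parameter in the net, run $t_0$ steps of (11) and set $z_k=\Pi(\xi_k^{t_0})$.
> 3. Return the pair $(\hat\theta,\hat z)$ with the smallest $F$, together with $\hat d=\hat u/(1+\gamma)$.

**Corollary 1 (Global minimization of the penalized loss).** *Under Assumption 1, Algorithm 1 uses a number of gradient evaluations independent of $N$, and its output $\hat w$ satisfies*

$$
\mathbb E\,L_\gamma(\hat w)\le\min_{\mathcal W}L_\gamma+2\varepsilon N .
$$

*Proof.* Apply Theorem 4 at a net point nearest to a minimizer of $V$. ∎

This answers (Q2).

**Remark 2 (Scope of the guarantee).** Gradient flow alone does not satisfy Theorem 4. In Proposition 3 at $\theta=\theta^\star$, the flow of $G$ decreases each copy of $\phi$ separately. Each copy starts in $\{v<0,\ \phi<8\lambda\}$ with a fixed positive probability, stays there, and contributes at least $\lambda$. The expected excess thus remains proportional to $N$ at all times.

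The proof of Theorem 4 gives $t_0=\exp(O(\varepsilon^{-1}\log\varepsilon^{-1}))$ as $\varepsilon\to0$. In fixed dimension, dynamic programming on a grid [17] also reaches accuracy $\varepsilon N$ at a cost linear in $N$. What Theorem 4 adds is that a fixed number of simultaneous local updates of the states is enough.

### 6.2 Lifting the parameter

The net is needed because $V$ can have deep wells. These disappear if $\theta$ is appended to the state, with dynamics $\tilde f(x,\theta):=(f(x,\theta),\theta)$. The augmented model has no parameter, and (3) becomes

$$
\tilde F=\sum_{k=1}^N\Big(\|y_k-g(z_k)\|^2+\lambda\|z_k-f(z_{k-1},\theta_{k-1})\|^2+\lambda\|\theta_k-\theta_{k-1}\|^2\Big).\tag{12}
$$

Haderlein et al. [6] studied this cost, up to its weights, and observed that it improves the solutions found by gradient descent.

**Corollary 2 (No deep spurious wells).** *Under Assumption 1, every point of $(\mathcal X\times\Theta)^{N+1}$ is joined to a global minimizer of $\tilde F$ by a path on which $\tilde F$ exceeds its initial value by at most $B+4\lambda D^2$. Moreover, for every $\varepsilon>0$, a single run of (11) on $\tilde F$ achieves*

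$$
\mathbb E\,\tilde F\le\min_{\mathcal W}L_\gamma+\varepsilon N
$$

*in a number of steps independent of $N$.*

*Proof.* Apply Lemma 1 and Theorem 4 to the augmented model, whose dynamic terms are at most $\lambda(R^2+D^2)$. Constant sequences $\theta_k$ give $\min\tilde F\le\min F$. ∎

### 6.3 Robust recovery

A small loss per sample identifies the parameter if the record is informative throughout. Let $\Upsilon_m(\theta,x):=\big(g(f^{[j]}(x,\theta))\big)_{j=1}^m$. We use the data model of [1, Sec. 6.4] and require quantitative identifiability of $\theta$ on each window.

**Assumption 2 (Identifiability on windows).** There is $(\theta^\star,z^\star,d^\star)\in\mathcal W$ with $z_k^\star=f(z_{k-1}^\star,\theta^\star)+d_k^\star$ and $y_k=g(z_k^\star)$. There are $m\le N$ and $\upsilon>0$, independent of $N$, such that

$$
\|\Upsilon_m(\theta,x)-\Upsilon_m(\theta^\star,z_k^\star)\|\ge\upsilon\,\|\theta-\theta^\star\|
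$$

for all $(\theta,x)\in\Theta\times\mathcal X$ and all $k\in\mathcal K:=\{0,m,\dots,(\lfloor N/m\rfloor-1)m\}$.

**Corollary 3 (Horizon-uniform recovery).** *Under Assumptions 1 and 2, let $\hat\theta$ be the output of Algorithm 1, or the mean of $\theta_k$, $k\in\mathcal K$, after the single run of Corollary 2. Then*

$$
\mathbb E\,\|\hat\theta-\theta^\star\|^2\le C\Big(\frac{\|d^\star\|^2}{N}+\frac{\varepsilon}{\lambda}\Big),
$$

*with $C$ independent of $N$, $\gamma$ and $\varepsilon$. The parameter of any global minimizer of $L_\gamma$ satisfies the same bound with $\varepsilon=0$.*

*Proof.* See Appendix B.8. ∎

The robustness bounds of [1, Thm. 4, Cor. 4] contain a factor that grows with $N$ unless the dynamics contract, and a uniform bound is listed there as open. Corollary 3 gives one, in terms of the mean-square mismatch, at the price of identifiability on every window.

## 7 Conclusions

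Lifting does not remove local minimizers, and it can create exponentially many (Proposition 3). What it controls is their depth. The states and corrections add only a horizon-independent amount to the barriers of the profile (Theorem 1), which leads to a sharp count of the deep wells (Theorems 2 and 3) and to an exponential separation from single shooting (Proposition 1). Noisy gradient descent then gives a global, horizon-uniform guarantee for selection (Theorem 4 and Corollaries 1–3).

The results have three limits. The states must lie in a fixed box, which excludes unbounded expanding trajectories. The constant $B$ is a worst case over that box, and we do not claim that it is informative at the horizons used in [1]. Finally, the algorithmic guarantee concerns the loss per sample rather than exact minimization. It remains open whether typical ergodic records have fewer wells than the worst case, and whether a cooling schedule can make the dependence on $1/\varepsilon$ polynomial.

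## Appendix A: Notation

| Symbol | Meaning | Defined in |
|---|---|---|
| $H_L$, $\mathsf n(L,h)$ | pass height, number of wells deeper than $h$ | Def. 1 |
| $\lambda$, $F$ | $\gamma/(1+\gamma)$, loss at the optimal correction | (3) |
| $V$, $\Delta$ | profile, excess | (4) |
| $R$, $\ell$, $D$, $B$ | horizon-independent constants | (5), (6) |
| $\Sigma_t$ | sweep | Sec. 4.1 |
| $G$, $\beta$, $\eta$ | loss in Gaussian coordinates, inverse temperature, step | (11) |
| $\tilde F$ | loss with a lifted parameter | (12) |

## Appendix B: Proofs

### B.1 Proof of Proposition 1

We use the crossing argument for topological horseshoes [18].

*The horseshoe.* Choose disjoint nondegenerate closed intervals $I_1<I_2<I_3<I_4$ in the interior of $\mathcal X$ such that $g(I_2)$ and $g(I_3)$ are at distance at least $\delta>0$. There is $m$ such that $T_\theta:=f^{[m]}(\cdot,\theta)$ satisfies $T_{\theta^\star}(I_i)=\mathcal X$ for all $i$. Shrink each $I_i$ so that $T_{\theta^\star}$ maps its two endpoints to the two endpoints of $\mathcal X$. For $\theta$ in a neighborhood of $\theta^\star$, the map $T_\theta$ sends each endpoint of each $I_i$ outside $[\min I_1,\max I_4]$, on the same side as $T_{\theta^\star}$ does.

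*Low points.* Let $1\le n\le N/m$ and $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in\{1,4\}^n$. Taking successive preimages of the true state $x^\star_{nm}$ gives $x^\sigma$ with

$$
T_{\theta^\star}^j(x^\sigma)\in I_{\sigma_j}\quad(j<n),\qquad T_{\theta^\star}^n(x^\sigma)=x^\star_{nm}.
$$

This orbit matches the record from time $nm$ on. Thus $L_{\rm sim}(\theta^\star,x^\sigma)\le nm\Gamma^2$, where $\Gamma:=\operatorname{diam}g(\mathcal X)$.

*High passes.* Let $(\theta(t),x(t))$ be a path between two of these points whose words differ at index $j$, and set $\phi_l(t):=T_{\theta(t)}^l(x(t))$. Fix $i\in\{2,3\}$. Since $\phi_j$ takes values in both $I_1$ and $I_4$, there is a closed interval of $t$ on which $\phi_j$ stays in $I_i$ and runs from one endpoint of $I_i$ to the other. At the two ends of that interval, $\phi_{j+1}$ lies on opposite sides of $I_i$. Hence $\phi_{j+1}$ has the same crossing property on a subinterval.

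Iterating gives a point of the path with $\phi_l\in I_i$ for all $l\ge j$. The points obtained for $i=2$ and $i=3$ have outputs at least $\delta$ apart at each time $lm$ with $n\le l\le N/m$. One of them therefore has loss at least $\delta^2(N/m-n)/4$.

Take $n=\lfloor c_1N\rfloor$ with $c_1>0$ and $c_1(\delta^2/4+m\Gamma^2)<\delta^2/(8m)$. For large $N$, the $2^n$ points $(\theta^\star,x^\sigma)$ are pairwise $\delta^2N/(8m)$-separated. ∎

### B.2 Proof of Theorem 1

Since $V(\theta)\le L_\gamma(w)$, projecting a path onto $\Theta$ gives the lower bound in (7).

For the upper bound, fix $\varepsilon>0$ and a path $\vartheta:[0,1]\to\Theta$ from $\theta$ to $\theta'$ on which $V\le H_V(\theta,\theta')+\varepsilon$. By uniform continuity, there is a partition $0=t_0<\dots<t_J=1$ such that

$$
|F(\vartheta(t),\zeta)-F(\vartheta(t_j),\zeta)|\le\varepsilon\qquad\text{for all }t\in[t_j,t_{j+1}],\ \zeta\in\mathcal X^{N+1}.
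$$

Let $z^j$ minimize $F(\vartheta(t_j),\cdot)$. Concatenate the following paths, bounding each sweep by Lemma 1.

1. At $\theta$, sweep from $z$ to $z^0$. The loss is at most $F(\theta,z)+B$.
2. For $j=0,\dots,J-1$, hold $z^j$ fixed while the parameter moves from $\vartheta(t_j)$ to $\vartheta(t_{j+1})$, and then sweep to $z^{j+1}$. The loss is at most $H_V(\theta,\theta')+2\varepsilon$ during the move, and at most $B$ more during the sweep.
3. At $\theta'$, sweep from $z^J$ to $z'$. The loss is at most $F(\theta',z')+B$.

By (3), letting $\varepsilon\to0$ proves (7).

If $w,w'$ are $(h+B)$-separated, then (7) forces

$$
H_V(\theta,\theta')>\max\{L_\gamma(w),L_\gamma(w')\}+h\ge\max\{V(\theta),V(\theta')\}+h .
$$

This gives the first inequality in (8). For the second, complete $h$-separated parameters with optimal $(z,d)$ and use the lower bound in (7). ∎

### B.3 Proof of Proposition 2

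Let $\delta:=\varepsilon/(n_\theta+1)$. A box in $\mathbb R^{n_\theta}$ has arbitrarily fine finite open covers in which each point belongs to at most $n_\theta+1$ sets. By uniform continuity of $\Delta$, choose such a cover $O_1,\dots,O_J$ and trajectories $z^i$ with $\Delta(\theta,z^i)\le\delta$ on $O_i$. Let $(\chi_i)$ be a subordinate partition of unity, and set $t_i:=\min\{1,(n_\theta+1)\chi_i\}$. At each $\theta$, at most $n_\theta+1$ of the $t_i$ are nonzero, and at least one equals $1$.

Define the continuous maps

$$
\sigma^0(\theta):=z^1,\qquad\sigma^i(\theta):=\Sigma_{t_i(\theta)}\big(\sigma^{i-1}(\theta),z^i\big),\quad i=1,\dots,J.
$$

Fix $\theta$ and an index $i$ with $t_i(\theta)=1$. Then $\sigma^i(\theta)=z^i$ has excess at most $\delta$. At most $n_\theta$ later steps change the trajectory, and by Lemma 1 each adds at most $B+\delta$ to the excess. Thus $\Delta(\theta,\sigma^J(\theta))\le\delta+n_\theta(B+\delta)$.

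Let $\Psi$ first move $d$ linearly to its optimal value and then sweep $z$ to $\sigma^J(\theta)$, keeping $d$ optimal. By Lemma 1, the loss rises by at most $(n_\theta+1)(B+\delta)$. ∎

### B.4 Proof of Theorem 2

By (8), it suffices to bound $\mathsf n(V,h)$. Let $\theta^1,\dots,\theta^n$ be pairwise $h$-separated for $V$, and let $C_i$ be the path component of $\theta^i$ in $\{V<V(\theta^i)+h\}$. This component is relatively open in $\Theta$, and $V=V(\theta^i)+h$ on its relative boundary. Hence $V$ attains its minimum over $\overline{C_i}$ at some $\bar\theta^i\in C_i$, which is a local minimizer of $V$ on $\Theta$.

Set $J:=\lfloor D\sqrt{\lambda\ell N/(2h)}\rfloor+1$. Partition each factor of $\Theta$ into its two endpoints and $J$ intervals of equal length. This partitions $\Theta$ into $(J+2)^{n_\theta}$ cells.

Suppose that $\bar\theta^i$ and $\bar\theta^j$, with $i\ne j$, lie in the same cell, and put $e:=\bar\theta^j-\bar\theta^i$. Then $\|e\|\le D/J$. Moreover, $e$ vanishes in every coordinate in which $\bar\theta^i$ is at an endpoint, so $\bar\theta^i+te\in\Theta$ for small $t$ of either sign.

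Let $z$ be optimal at $\bar\theta^i$. Since $F(\cdot,z)\ge V$ with equality at $\bar\theta^i$, that point is a local minimizer of $F(\cdot,z)$. The derivative of $F(\cdot,z)$ along $e$ therefore vanishes there. For $t\in[0,1]$, Taylor's theorem gives

$$
V(\bar\theta^i+te)\le F(\bar\theta^i+te,z)\le V(\bar\theta^i)+\frac{\lambda\ell ND^2}{2J^2}\le V(\theta^i)+h .
$$

Extending this segment inside $C_i$ and $C_j$ contradicts the separation of $\theta^i$ and $\theta^j$. Hence $n\le(J+2)^{n_\theta}$, which proves (9). For (10), take $h=\varepsilon\lambda N-B\ge\varepsilon\lambda N/2$. ∎

### B.5 Proof of Theorem 3

*The model.* Write $q=n_\theta$ and identify $\mathbb C$ with $\mathbb R^2$. The state is $(s,v,p)\in\mathbb R\times\mathbb C^q\times\mathbb C^q$, with $\mathcal X=[-2,2]^{1+4q}$ and $\Theta=[-1,1]^q$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ for $s\le\frac13$ and to $1$ for $s\ge\frac12$. Set

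$$
s_{k+1}=\tfrac92s_k(1-s_k),\qquad v_{k+1,i}=e^{\mathrm i\theta_i}v_{k,i},\qquad p_{k+1}=\chi(s_k)v_k,\qquad y_k=(s_k,p_k).
$$

*The record.* Fix an integer $m\ge2$ and let $S:=\{1\}\cup\{0,m,2m,\dots\}$. The first equation maps each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. It therefore has an orbit with $s_k^\star\in[\frac23,1]$ for $k\in S$ and $s_k^\star\in[0,\frac13]$ otherwise.

Take $\theta^\star=0$, $v_0^\star=\mathbf 1:=(1,\dots,1)$ and $p_0^\star=0$. Then $p^\star_{k+1}=\mathbf 1$ for $k\in S$, and $p^\star_{k+1}=0$ otherwise. Any exact trajectory with these outputs has $\chi(s_0)v_0=\mathbf 1$ and $v_1=\mathbf 1$. Each $e^{\mathrm i\theta_i}$ is then real and positive, so $\theta=0$.

*Low points.* Let $\theta\in\Theta\cap(2\pi/m)\mathbb Z^q$, and choose $s_k=s_k^\star$, $p_k=p_k^\star$ and $v_{k,i}=e^{\mathrm ik\theta_i}$. The only residual that can be nonzero is $p_2-v_1$. Hence

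$$
V(\theta)\le\lambda\sum_i|1-e^{\mathrm i\theta_i}|^2\le\lambda q .\tag{13}
$$

There are $(2\lfloor m/(2\pi)\rfloor+1)^q\ge(m/(2\pi))^q$ such parameters.

*High passes.* Every path between two of them contains a parameter with $e^{\mathrm im\theta_i}=-1$ for some $i$. Fix this parameter and any lifted trajectory, and omit the component index $i$.

Let $k$ be a positive multiple of $m$ with $k+m+1\le N$, and let $E$ be the sum of the terms of $F$ with indices $k,\dots,k+m+1$. If $E<1/36$, then $s_k$ and $s_{k+m}$ exceed $\frac12$, so $\chi=1$ at both times. Since $v_{k+m}+v_k=v_{k+m}-e^{\mathrm im\theta}v_k$, the triangle inequality gives

$$
\begin{aligned}
2\le{}&|1-p_{k+1}|+|p_{k+1}-v_k|+|1-p_{k+m+1}|+|p_{k+m+1}-v_{k+m}|\\
&+\sum_{l=k+1}^{k+m}|v_l-e^{\mathrm i\theta}v_{l-1}| .
\end{aligned}
$$

These are $m+4$ distinct residuals, whose squares enter $E$ with weight at least $\lambda$. By Cauchy–Schwarz, $E\ge4\lambda/(m+4)$. Whether or not $E<1/36$, we thus have $E\ge\lambda/(36m)$.

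If $N\ge4m$, there are at least $N/m-2\ge N/(2m)$ such windows, and each index belongs to at most two of them. Therefore

$$
V(\theta)\ge\frac{\lambda N}{144m^2}.\tag{14}
$$

*Choice of $m$.* Let $r:=\sqrt{\lambda N/h}$. If $r<34$, the claimed count is below one, and $m=2$ will do. Otherwise take $m=\lfloor r/17\rfloor$. Then $m\ge2$, $m\ge r/34$ and $N\ge r^2\ge4m$. The right-hand side of (14) is at least $289h/144>h+\lambda q$, so by (13) the low points are pairwise $h$-separated for $V$. Their number is at least $(r/(68\pi))^q\ge(r/214)^q$, and (8) concludes the proof. ∎

### B.6 Proof of Lemma 2

We use the martingale decomposition of entropy [19] and bound its terms by a coupling and a sweep.

*Step 1: transition densities.* Set $a_N:=1$ and $a_{k-1}(x):=\int e^{-U_k(x,x')}a_k(x')\,\mu(dx')$. Then $\sup a_k\le e^A\inf a_k$. Under $\nu$, the sequence $(\xi_k)$ is a Markov chain whose densities with respect to $\mu$ are

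$$
p_0=\frac{a_0}{\int a_0\,d\mu},\qquad p_k(x,x')=\frac{e^{-U_k(x,x')}a_k(x')}{a_{k-1}(x)} .
$$

All of them lie in $[K^{-1},K]$, and $\|\nabla_x\log p_k\|\le2A$ for $k\ge1$.

By the usual truncation, it suffices to treat $\varphi$ bounded above and away from zero, with bounded gradient. Let $\mathbb E_k$ denote conditional expectation given $\xi_0,\dots,\xi_k$, let $\varphi_k:=\mathbb E_k\varphi$, and let $\nabla_k$ be the gradient in $\xi_k$. For $k<N$,

$$
\nabla_k\varphi_k=\mathbb E_k\nabla_k\varphi+\mathbb E_k[\varphi\,\psi(\xi_{k+1})],\qquad\psi:=\nabla_x\log p_{k+1}(\xi_k,\cdot).\tag{15}
$$

Here $\|\psi\|\le2A$ and $\mathbb E_k\psi(\xi_{k+1})=0$.

*Step 2: coupling.* Put $q_j:=p_j-K^{-1}$ and $\rho:=1-K^{-2}$, so that $0\le q_j\le\rho p_j$. Fix $\xi_0,\dots,\xi_k$ and construct two continuations $\xi,\xi'$ as follows. They are independent at time $k+1$. At each later time $j$, until they have merged, toss an independent coin with success probability $K^{-1}$. On success, both take the same value drawn from $\mu$, and they move together afterwards. On failure, they move independently with density $q_j/(1-K^{-1})$. Let $\tau$ be the time of success, with $\tau=\infty$ if there is none.

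Both continuations have the conditional law of the chain, and $\xi'$ is independent of $\xi_{k+1}$. The last term of (15) therefore equals $\mathbb E_k[(\varphi(\xi)-\varphi(\xi'))\psi(\xi_{k+1})]$. Changing one coordinate at a time bounds its norm by $2A\sum_{j>k}I_j$, where

$$
I_j:=\mathbb E_k\Big[\mathbf 1_{\{\tau>j\}}\big|\varphi(\xi'_{<j},\xi'_j,\xi_{>j})-\varphi(\xi'_{<j},\xi_j,\xi_{>j})\big|\Big].
$$

*Step 3: bound on $I_j$.* On $\{\tau>j\}$, the sequence $(\xi'_{k+1},\dots,\xi'_j)$ has subprobability density

$$
p_{k+1}\prod_{i=k+2}^jq_i\le\rho^{j-k-1}\prod_{i=k+1}^jp_i .
$$

Conditionally on $\tau>j$, it is independent of $\xi_{\ge j}$. The conditional density of $\xi_j$ is at most $(K-K^{-1})/(1-K^{-1})=K+1\le2K$, and $\xi_{>j}$ given $\xi_j$ has density $\prod_{i>j}p_i$.

Bound the factors $p_j$ and $p_{j+1}$ by $K$, omitting the latter if $j=N$. The joint subprobability density of the variables in $I_j$ is then at most

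$$
2K^3\rho^{j-k-1}P_j,\qquad P_j:=\prod_{i>k,\ i\notin\{j,j+1\}}p_i ,
$$

and $P_j$ involves neither $\xi_j$ nor $\xi'_j$. Integrate over these two variables with the Gaussian inequality [20]

$$
\iint|\phi(x)-\phi(x')|\,\mu(dx)\,\mu(dx')\le2\int\|\nabla\phi\|\,d\mu .
$$

This inequality follows by integrating along $x\cos t+x'\sin t$, $t\in[0,\pi/2]$, whose position and velocity are independent standard Gaussians. Since $P_j\le K^2\prod_{i>k}p_i$, we obtain $I_j\le4K^5\rho^{j-k-1}\,\mathbb E_k\|\nabla_j\varphi\|$. Hence, for all $k\le N$,

$$
\|\nabla_k\varphi_k\|\le\sum_{j\ge k}c_{j-k}\,\mathbb E_k\|\nabla_j\varphi\|,\qquad c_0:=1,\quad c_i:=8AK^5\rho^{i-1}\ \ (i\ge1).
$$

The coefficients sum to $M:=1+8AK^7$. Two applications of Cauchy–Schwarz give

$$
\frac{\|\nabla_k\varphi_k\|^2}{\varphi_k}\le M\sum_{j\ge k}c_{j-k}\,\mathbb E_k\frac{\|\nabla_j\varphi\|^2}{\varphi}.\tag{16}
$$

*Step 4: entropy.* The measure $\mu$ satisfies the LSI with constant $1$ [21]. By the bounded-perturbation principle [22], a measure whose density with respect to $\mu$ lies in $[K^{-1},K]$ satisfies it with constant $K^{-2}$. Apply this to the law of $\xi_k$ given its past. The chain rule for entropy and (16) give

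$$
\operatorname{Ent}_\nu\varphi=\sum_{k=0}^N\mathbb E_\nu\operatorname{Ent}_{\xi_k\mid\xi_{<k}}\varphi_k
\le\frac{K^2}2\sum_{k=0}^N\mathbb E_\nu\frac{\|\nabla_k\varphi_k\|^2}{\varphi_k}
\le\frac{K^2M^2}2\,\mathbb E_\nu\frac{\|\nabla\varphi\|^2}{\varphi}.\qquad∎
$$

### B.7 Proof of Theorem 4

We use [16, Thm. 1], which states the following. Let $\nu\propto e^{-P}$ on $\mathbb R^n$ satisfy the LSI with constant $\alpha$, let $\|\nabla^2P\|\le\Lambda$, and let $0<\eta\le\alpha/(4\Lambda^2)$. Then the laws $\varrho_t$ of the iterates $\xi^{t+1}=\xi^t-\eta\nabla P(\xi^t)+\sqrt{2\eta}\,\omega^t$ satisfy

$$
\mathrm{KL}(\varrho_t\|\nu)\le e^{-\alpha\eta t}\,\mathrm{KL}(\varrho_0\|\nu)+\frac{8\eta n\Lambda^2}{\alpha}.\tag{17}
$$

Take $P=\beta G+\|\xi\|^2/2$ with $\beta\ge1$, and $n=n_x(N+1)\le2n_xN$. The function $G$ is a sum of $N$ nonnegative terms, the $k$-th depending on $(\xi_{k-1},\xi_k)$. Their values, gradients and Hessians are bounded by a constant $A_0$ that depends only on the data of Assumption 1. Lemma 2 applies with $A=\beta A_0$. Grouping the even and the odd terms gives $\Lambda=1+2\beta A_0$.

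Let $Z:=\int e^{-\beta G}d\mu^{\otimes(N+1)}\le1$. For any law $\varrho$,

$$
\mathrm{KL}(\varrho\|\nu)=\mathrm{KL}(\varrho\|\mu^{\otimes(N+1)})+\beta\,\mathbb E_\varrho G+\log Z .\tag{18}
$$

In particular, $\mathrm{KL}(\varrho_0\|\nu)\le\beta A_0N$. Choose $\eta:=\alpha/(8\Lambda^2)$ and $t_0:=\lceil\log\beta/(\alpha\eta)\rceil$. Then (17) gives $\mathrm{KL}(\varrho_t\|\nu)\le A_0N+n$ for $t\ge t_0$.

Let $z$ minimize $F(\theta,\cdot)$. The box $(1-\beta^{-1})z+\beta^{-1}\mathcal X^{N+1}$ has uniform probability $\beta^{-n}$. On it, $F\le V(\theta)+A_1N/\beta$ for a uniform constant $A_1$, because each summand is Lipschitz in its two states. Hence

$$
-\log Z\le\beta V(\theta)+A_1N+n\log\beta .
$$

Dropping the nonnegative first term on the right of (18) yields

$$
\mathbb E\,G(\xi^t)\le V(\theta)+N\,\frac{A_0+A_1+2n_x(1+\log\beta)}{\beta}.
$$

Choose $\beta$ so that the fraction is at most $\varepsilon$. ∎

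### B.8 Proof of Corollary 3

We argue for (12), which reduces to $F$ when $\theta_k$ is constant. Let $a\ge1$ be a Lipschitz constant of $\tilde f$ and $g$ on a compact set containing $\mathcal X\times\Theta$ and its first $m$ images under $\tilde f$.

Fix a lifted trajectory and $k\in\mathcal K$. Let $\tilde u$ and $s$ stack its dynamic and output residuals with indices $k+1,\dots,k+m$, and set $E_k:=\|s\|^2+\lambda\|\tilde u\|^2$. As in [1, Lemma 3], its distance $e_j$ from the free run started at $(z_k,\theta_k)$ satisfies $e_0=0$ and $e_j\le ae_{j-1}+\|\tilde u_{k+j}\|$. Thus $e_j\le a^{m-1}\sqrt m\,\|\tilde u\|$ for $j\le m$, and

$$
\big\|\Upsilon_m(\theta_k,z_k)-(y_{k+j})_{j=1}^m\big\|^2\le\big(\|s\|+ma^m\|\tilde u\|\big)^2\le\frac{C_mE_k}{\lambda},\qquad C_m:=1+m^2a^{2m}.
$$

The same estimate holds for the true configuration, whose window costs $E_k^\star$ sum to at most $\lambda\|d^\star\|^2$. Assumption 2 gives $\upsilon^2\|\theta_k-\theta^\star\|^2\le2C_m(E_k+E_k^\star)/\lambda$. Averaging over the $|\mathcal K|\ge N/(2m)$ disjoint windows and using convexity,

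$$
\|\hat\theta-\theta^\star\|^2\le\frac{4mC_m}{\upsilon^2}\,\frac{\tilde F+\lambda\|d^\star\|^2}{\lambda N}.
$$

Finally, $\min_{\mathcal W}L_\gamma\le F(\theta^\star,z^\star)=\lambda\|d^\star\|^2$. Corollaries 1 and 2 therefore give $\mathbb E\,\tilde F\le\lambda\|d^\star\|^2+2\varepsilon N$, and a global minimizer satisfies this with $\varepsilon=0$. The claim follows with $C=8mC_m/\upsilon^2$. ∎
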